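# A short primal convergence proof for the splitting method in locality regularized subspace clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The locality regularized latent low-rank representation (LR-LatLRR) of Liang, Bai and Lin is a convex model for semi-supervised subspace clustering. Its authors solve it by a splitting method with an increasing penalty, and they prove global convergence through a long primal-dual estimate. We give a short, self-contained proof that works with the primal variables. After the sparse error is eliminated, each iteration is an approximate proximal step for one unconstrained convex function, and the growth of the penalty absorbs the error. The argument needs no optimal multiplier and no limits of subgradients. It also shows that the restrictions on the parameters in the original theorem can be dropped.

**KEYWORDS** Low-rank representation; splitting method; unbounded penalty; proximal point method; global convergence

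**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C25; 65K05; 62H30

## 1. Introduction

Low-rank representation [1] and its latent version [2] are widely used to build affinity graphs for data lying near a union of subspaces. Liang, Bai and Lin [3] added two locality terms to the latent model and obtained LR-LatLRR, a convex program with four blocks of variables. To solve it, they linearized the splitting method of He et al. [4] and let the penalty tend to infinity. Their main result [3, Theorem 4.5] states that this variant splitting method (VSM) converges to an optimal solution, provided that two proximal parameters and the penalty increments satisfy certain inequalities.

Methods of this type are usually analysed through the distance to a Karush–Kuhn–Tucker (KKT) point. For instance, Banert et al. [5] treated the alternating direction method with a smooth term and variable metrics in this way, but with a fixed penalty. Lin et al. [6] allowed an unbounded penalty in robust principal component analysis, using the fact that the multipliers are subgradients of norms and hence bounded. Lin et al. [7] later allowed an unbounded penalty in a linearized parallel method. The proof in [3] belongs to this line of work and is the only proof for VSM that we know. It rests on five lemmas, three of which are proved in an appendix.

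A different approach comes from image restoration. Bonettini and Ruggiero [8] proved the convergence of a primal-dual hybrid gradient method by viewing it as an $\varepsilon$-subgradient method for the primal problem, and Bonettini et al. [9] extended this view to variable metrics. These works are the closest in spirit to ours. Their iterations differ from VSM, however, whose multiplier update contains the last primal step multiplied by the unbounded penalty.

In this paper, we carry the primal viewpoint of [8,9] over to VSM. We show that each iteration is a proximal step whose error is controlled by the reciprocal of the penalty and the last two step lengths. Young's inequality then gives a non-increasing sequence, from which convergence follows. This proves the theorem of [3] in full and extends it to all positive values of the parameters.

Section 2 fixes the notation and credits the standard devices that we use. Section 3 recalls the model and the method. Section 4 contains the whole proof, and Section 5 concludes.

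## 2. Related works

### 2.1. Notations

We write $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the nuclear, entrywise $\ell_1$ and Frobenius norms, and $\|\cdot\|$ for the operator norm. The inner product $\langle A,B\rangle=\mathrm{Tr}(A^{\mathrm T}B)$ extends to triples of matrices by summation, and $\|\cdot\|_F$ also denotes the resulting norm. For a self-adjoint positive definite operator $M$, we put $\|u\|_M^2=\langle Mu,u\rangle$.

For $\mu>0$, let

$$
S_\mu(T)=\arg\min_Y\ \mu\|Y\|_1+\tfrac12\|Y-T\|_F^2,\qquad
D_\mu(T)=\arg\min_Y\ \mu\|Y\|_*+\tfrac12\|Y-T\|_F^2 .
$$

These maps soft-threshold the entries and the singular values [10], respectively. We need only their optimality conditions,

$$
T-S_\mu(T)\in\mu\,\partial\|S_\mu(T)\|_1,\qquad T-D_\mu(T)\in\mu\,\partial\|D_\mu(T)\|_* . \tag{1}
$$

### 2.2. Methods with diminishing steps: an overview

Approximate subgradient and proximal methods with step sizes satisfying $\sum t_k=\infty$ and $\sum t_k^2<\infty$ have a classical analysis [11,12]. The squared distance to each minimizer decreases up to summable errors. One finds a cluster point that is a minimizer and then measures the distance to that point. Combettes and Vũ [13] developed this argument for variable metrics. We follow the same pattern and write out every step. We also use the familiar observation that linearizing a quadratic term amounts to changing the proximal metric; see, e.g., [14].

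## 3. Locality regularized latent low-rank representation

### 3.1. Model formulation and reduction

Given data $X\in R^{m\times n}$, the LR-LatLRR model (problem (P3) in [3]) is

$$
\text{(P)}\qquad
\begin{aligned}
\min_{E,F,L,Z}\quad&\|Z\|_*+\lambda_1\|L\|_*+\lambda_2\|E\|_1+\frac{\lambda_3}{2}\mathrm{Tr}(ZQZ^{\mathrm T})+\lambda_4\mathrm{Tr}(H^{\mathrm T}Z)+\frac\gamma2\|F\|_F^2\\
\text{s.t.}\quad&X=XZ+LX+E+F .
\end{aligned}
$$

Here $E,F\in R^{m\times n}$, $L\in R^{m\times m}$, $Z\in R^{n\times n}$, and $\lambda_1,\dots,\lambda_4,\gamma>0$. The matrix $H\in R^{n\times n}$ contains given weights. The matrix $Q\in R^{n\times n}$ is the Laplacian of a weighted neighbour graph, so it is symmetric positive semidefinite. As in [3], we assume throughout that (P) has a solution.

Write $u=(F,L,Z)$ and define

$$
\mathcal Au=F+LX+XZ,\qquad\text{with adjoint}\qquad \mathcal A^*\Lambda=(\Lambda,\ \Lambda X^{\mathrm T},\ X^{\mathrm T}\Lambda).
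$$

Split the objective of (P) as $\theta(E)+h(u)$, where $\theta(E)=\lambda_2\|E\|_1$ and $h$ collects the other five terms. Then $(E,u)$ solves (P) exactly when $E=X-\mathcal Au$ and $u$ minimizes the continuous convex function

$$
\phi(u)=h(u)+\theta(X-\mathcal Au).
$$

The function $\theta$ is Lipschitz in the Frobenius norm with constant $\ell=\lambda_2\sqrt{mn}$. Hence all its subgradients have Frobenius norm at most $\ell$.

### 3.2. The splitting method for solving (P)

Let $\sigma_k=\rho_k\eta/\tau+\lambda_3\|Q\|$. In the above notation, the iteration (8) of [3] reads

$$E^{k+1}=S_{\lambda_2/\rho_k}\big(X-\mathcal Au^k+\Lambda^k/\rho_k\big),\tag{2a}$$

$$\widetilde\Lambda^k=\Lambda^k+\rho_k\big(X-\mathcal Au^k-E^{k+1}\big),\tag{2b}$$

$$F^{k+1}=\big(\rho_k\eta F^k+\widetilde\Lambda^k\big)/(\rho_k\eta+\gamma),\tag{2c}$$

$$L^{k+1}=D_{\tau\lambda_1/(\rho_k\eta)}\Big(L^k+\frac{\tau}{\rho_k\eta}\widetilde\Lambda^kX^{\mathrm T}\Big),\tag{2d}$$

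$$Z^{k+1}=D_{1/\sigma_k}\Big(Z^k-\frac{\lambda_3Z^kQ+\lambda_4H-X^{\mathrm T}\widetilde\Lambda^k}{\sigma_k}\Big),\tag{2e}$$

$$\Lambda^{k+1}=\widetilde\Lambda^k-\rho_k\mathcal A(u^{k+1}-u^k).\tag{2f}$$

> **Algorithm 1** (VSM [3])
>
> **Input** Parameters $\eta,\tau,\rho_{\max},\rho_0>0$ and a starting point $(u^0,\Lambda^0)$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> **Step 1** Compute $(E^{k+1},u^{k+1},\Lambda^{k+1})$ from (2).
>
> **Step 2** Set $\rho_{k+1}=\rho_k+\mu_k\rho_{\max}$, where $\mu_k\in\{1,\ 2.1\}$.

**Remark 3.1:** In [3], a test on the latest step selects $\mu_k$. Our proof allows any selection. As in the convergence theorem of [3], the stopping rule is disregarded, so the sequence is infinite. The initial value $\rho_0=0$ printed in [3] leaves (2a) undefined, and we therefore take $\rho_0>0$.

## 4. Convergence analysis

Throughout this section, the iterates are generated by (2), where $\eta,\tau>0$ and $\{\rho_k\}$ is positive and non-decreasing. Put

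$$
t_k=1/\rho_k,\qquad d^k=u^{k+1}-u^k,\qquad r^k=X-\mathcal Au^{k+1}-E^{k+1},
$$

and define the self-adjoint operators

$$
M_k(F,L,Z)=\Big(\eta F,\ \ \frac\eta\tau L,\ \ \frac\eta\tau Z+\lambda_3t_kZ\big(\|Q\|I-Q\big)\Big).
$$

Since $\|Q\|I-Q\succeq0$ and $t_{k+1}\le t_k$, we have

$$
3\alpha I\preceq M_{k+1}\preceq M_k,\qquad\text{where }\alpha=\tfrac13\min\{\eta,\eta/\tau\}>0. \tag{3}
$$

The first lemma says that $u^{k+1}$ is an approximate proximal point of $\phi$. The second bounds the error.

**Lemma 4.1:** *For all $k\ge0$ and all $u$, we have $\|\widetilde\Lambda^k\|_F\le\ell$ and*

$$
\phi(u^{k+1})-\phi(u)+\rho_k\langle M_kd^k,u^{k+1}-u\rangle\le2\ell\|r^k\|_F . \tag{4}
$$

**Proof:** By (1), steps (2a) and (2b) give $\widetilde\Lambda^k\in\partial\theta(E^{k+1})$, so $\|\widetilde\Lambda^k\|_F\le\ell$. Likewise, (2c)–(2e) give

$$
\begin{aligned}
\widetilde\Lambda^k-\rho_k\eta(F^{k+1}-F^k)&=\gamma F^{k+1},\\
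\widetilde\Lambda^kX^{\mathrm T}-(\rho_k\eta/\tau)(L^{k+1}-L^k)&\in\lambda_1\partial\|L^{k+1}\|_*,\\
X^{\mathrm T}\widetilde\Lambda^k-(Z^{k+1}-Z^k)(\sigma_kI-\lambda_3Q)&\in\partial\|Z^{k+1}\|_*+\lambda_3Z^{k+1}Q+\lambda_4H,
\end{aligned}
$$

where $\lambda_3(Z^{k+1}-Z^k)Q$ has been added to both sides of the last line. Together, these say that $\mathcal A^*\widetilde\Lambda^k-\rho_kM_kd^k\in\partial h(u^{k+1})$. Adding the subgradient inequalities for $h(u)$ and $\theta(X-\mathcal Au)$ yields

$$
\phi(u)\ge h(u^{k+1})+\theta(E^{k+1})+\langle\widetilde\Lambda^k,r^k\rangle+\rho_k\langle M_kd^k,u^{k+1}-u\rangle .
$$

Now (4) follows from $\theta(E^{k+1})\ge\theta(X-\mathcal Au^{k+1})-\ell\|r^k\|_F$ and $\langle\widetilde\Lambda^k,r^k\rangle\ge-\ell\|r^k\|_F$. ■

**Lemma 4.2:** *For all $k\ge1$,*

$$
\|r^k\|_F\le2\ell t_k+\|\mathcal A\|\big(\|d^k\|_F+\|d^{k-1}\|_F\big). \tag{5}
$$

**Proof:** Step (2b) reads $\widetilde\Lambda^k=\Lambda^k+\rho_k(r^k+\mathcal Ad^k)$, and (2f) gives $\Lambda^k=\widetilde\Lambda^{k-1}-\rho_{k-1}\mathcal Ad^{k-1}$. Hence

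$$
r^k=t_k\big(\widetilde\Lambda^k-\widetilde\Lambda^{k-1}\big)-\mathcal Ad^k+\frac{\rho_{k-1}}{\rho_k}\mathcal Ad^{k-1}.
$$

Both multipliers here have norm at most $\ell$, and $\rho_{k-1}\le\rho_k$. ■

These two estimates suffice for global convergence.

**Theorem 4.3:** *Let $\eta,\tau>0$, and let $\{\rho_k\}$ be positive and non-decreasing with*

$$
\sum_k\frac1{\rho_k}=\infty,\qquad\sum_k\frac1{\rho_k^2}<\infty . \tag{6}
$$

*Then, from any starting point, the iterates $(E^k,F^k,L^k,Z^k)$ of (2) converge to an optimal solution of (P).*

**Proof:** Let $u^*$ be any minimizer of $\phi$, let $k\ge1$, and put $\delta_k=\phi(u^{k+1})-\min\phi\ge0$. Take $u=u^*$ in (4), multiply by $2t_k$, and express the inner product through squared norms:

$$
\|u^{k+1}-u^*\|_{M_k}^2+\|d^k\|_{M_k}^2+2t_k\delta_k\le\|u^k-u^*\|_{M_k}^2+4\ell t_k\|r^k\|_F . \tag{7}
$$

By (5) and Young's inequality $4ab\le4a^2/\alpha+\alpha b^2$, used twice with $a=\ell\|\mathcal A\|t_k$,

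$$
4\ell t_k\|r^k\|_F\le Ct_k^2+\alpha\|d^k\|_F^2+\alpha\|d^{k-1}\|_F^2,\qquad C=8\ell^2\big(1+\|\mathcal A\|^2/\alpha\big). \tag{8}
$$

Define

$$
V_k(u^*)=\|u^k-u^*\|_{M_k}^2+\alpha\|d^{k-1}\|_F^2+C\sum_{j\ge k}t_j^2,
$$

which is finite by (6). Inserting (8) into (7) and using (3), we obtain

$$
V_{k+1}(u^*)+\alpha\|d^k\|_F^2+2t_k\delta_k\le V_k(u^*). \tag{9}
$$

Thus $\{u^k\}$ is bounded. Summing (9) shows that $d^k\to0$ and $\sum t_k\delta_k<\infty$. As $\sum t_k=\infty$, we get $\liminf\delta_k=0$. By boundedness and the continuity of $\phi$, some subsequence of $\{u^k\}$ therefore converges to a minimizer $\bar u$ of $\phi$.

Along this subsequence, all three terms of $V_k(\bar u)$ tend to zero (for the first, use $M_k\preceq M_0$). By (9) with $u^*=\bar u$, the sequence $V_k(\bar u)$ is non-increasing. Hence $V_k(\bar u)\to0$, and (3) gives $u^k\to\bar u$. Finally, $r^k\to0$ by (5), so

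$$
E^{k+1}=X-\mathcal Au^{k+1}-r^k\to X-\mathcal A\bar u .
$$

The limit $(X-\mathcal A\bar u,\bar u)$ solves (P). ■

**Corollary 4.4:** *For every choice of its inputs, Algorithm 1 generates a sequence $(E^k,F^k,L^k,Z^k)$ converging to an optimal solution of (P). In particular, this holds under the hypotheses of [3, Theorem 4.5], namely that for some $c>0$,*

$$
\eta>3,\quad 0<\tau<\frac1{\|X\|^2+c},\quad\sum_k\frac1{\rho_k}=\infty,\quad\rho_{k+1}-\rho_k>\frac{\lambda_3\|Q\|}{\eta/\tau-3\|X\|^2-c}. \tag{10}
$$

**Proof:** By Step 2, $\{\rho_k\}$ is increasing and $\rho_0+k\rho_{\max}\le\rho_k\le\rho_0+2.1\,k\rho_{\max}$. Hence (6) holds. ■

**Remark 4.1:** Theorem 4.3 also applies if Step 2 is replaced by an arbitrary positive penalty sequence satisfying (10). Indeed, the last denominator in (10) exceeds $2c$, and $Q\ne0$ as soon as two distinct samples are neighbours. The increments of $\rho_k$ then exceed a fixed positive number, which gives $\sum\rho_k^{-2}<\infty$. The bound on $\tau$ in (10) is the one in [3, Lemma 4.4]. The statement of [3, Theorem 4.5] prints it without the reciprocal, and Corollary 4.4 covers that reading too.

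**Remark 4.2:** The proof in [3] measures the distance to a KKT point, multiplier included. It has to track four monotonicity pairings, extract convergent sequences of subgradients, verify feasibility and optimality of a cluster point separately, and show that the scaled multiplier error vanishes. None of these steps occurs above, because (9) involves only primal quantities and controls the objective gap directly.

The restrictions on $\eta$ and $\tau$ serve in [3] to make the proximal metric dominate $\mathcal A^*\mathcal A$. In (7), the error carries the factor $t_k$, so any positive definite metric absorbs it, and $\|\mathcal A\|$ affects only the constant $C$.

## 5. Conclusion

We proved the global convergence of the splitting method of Liang, Bai and Lin by treating it as an approximate proximal point method for an unconstrained form of LR-LatLRR. The proof consists of a subgradient inequality, an identity for the residual and one monotone sequence. It recovers their theorem and shows that, under their penalty update, the iterates converge for all positive $\eta$, $\tau$ and $\rho_{\max}$. Like the original theorem, the result concerns the primal iterates for (P). It makes no claim about convergence of the multipliers or about the non-negative variant in [3, Section 3.3].
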